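# Softmax Regression without the Regularizer: A Sharp Threshold between Polynomial Time and ∃ℝ-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model turns scores into probabilities with a softmax unit. Deng, Li and Song modelled the training of one such unit by the problem
$$\min_x \|f(x)-b\|_2^2,\qquad f(x)=\langle \exp(Ax),\mathbf 1\rangle^{-1}\exp(Ax).$$
They locate the minimizer in $\log(1/\epsilon)$ approximate Newton steps, after adding a large ridge term and assuming an exponentially accurate initial point.

We determine how far these two assumptions can be removed, in terms of the largest factor $\rho$ by which an entry of the (suitably shifted) target exceeds the optimal fit.

If $\rho\le 2-\eta$ and no fitted probability is superpolynomially small, the minimizer can be found in polynomial time with no regularizer and no initial point. If only $\rho\le2+\eta$ is promised, approaching a minimizer is hard for the existential theory of the reals. This holds even from an exponentially accurate initial point, and even when $A$ is a $0/1$ matrix with at most two ones per row. In particular, exactly fitting one softmax unit to one distribution is $\exists\mathbb R$-complete. Above the threshold, the minimizers can form any nonempty compact real algebraic set defined over $\mathbb Q$.

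## 1 Introduction

Large language models [VSP+17, BMR+20] use the softmax map in every attention layer and again to produce the next-token distribution. To study its training in isolation, Li, Song and Zhou [LSZ23] considered least squares regression with the prediction $\exp(Ax)$. Deng, Li and Song [DLS23] then added the normalization.

**Definition 1.1 (Softmax Regression [DLS23]).** Let $A\in\mathbb R^{n\times d}$, and let $b\in\mathbb R^n$ satisfy $b\ge0$ and $\|b\|_1\le1$. The problem is to minimize
$$L(x):=0.5\,\|f(x)-b\|_2^2,\qquad f(x):=\langle \exp(Ax),\mathbf 1\rangle^{-1}\exp(Ax).$$

Their main theorem concerns the minimizer $x^*$ of $L(x)+0.5\|\mathrm{diag}(w)Ax\|_2^2$. It reaches distance $\epsilon$ from $x^*$ in $\log(\|x_0-x^*\|_2/\epsilon)$ iterations. Besides the bounds $\|A\|,\|x^*\|_2\le R$, it has two hypotheses, for some $l>0$:

- a large regularizer, $w_i^2\ge100+l/\sigma_{\min}(A)^2$;
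- a warm start, $\|x_0-x^*\|_2\le0.1\,l\,n^{-1.5}\exp(-30R^2)$.

The regularizer changes the problem substantially. Comparison with $x=0$ gives $\|Ax^*\|_2^2\le0.02$, so every fitted probability is within a factor $1.4$ of $1/n$, whatever $b$ is. We ask when the guarantee can be obtained for $L$ itself. The answer depends on the following quantity.

**Definition 1.2 (Underfit ratio).** We define
$$\gamma(x):=\langle f(x)-b,f(x)\rangle,\qquad \rho(x):=\max_{i\in[n]}\frac{b_i+\gamma(x)}{f(x)_i}.$$

Adding a multiple of $\mathbf 1$ to $b$ changes $L$ only by a constant. The vector $b+\gamma(x)\mathbf 1$ is the unique such shift whose residual is orthogonal to $f(x)$. A perfect fit has $\rho=1$.

### 1.1 Our Result

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP and is believed to be larger.

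**Theorem 1.3 (Main Result, informal version of Theorems 8.1–8.3).** Fix $\eta\in(0,1)$.

- **Below 2.** Suppose some minimizer $x^*$ of $L$ has $\rho(x^*)\le2-\eta$ and $\min_if(x^*)_i\ge1/\mathrm{poly}(n)$. Then a deterministic algorithm finds it to distance $\epsilon$. It uses polynomial preprocessing and logarithmically many Newton steps, and it needs no initial point.
- **Above 2.** Finding a point within distance $\epsilon$ of a minimizer is $\exists\mathbb R$-hard, even if
  - $A$ is a $0/1$ matrix with at most two ones per row, and $b$ is a probability vector;
  - minimizers exist, and each has $\rho(x^*)\le2+\eta$ and $\min_if(x^*)_i\ge1/(100n)$;
  - a point $x_0$ is supplied within any prescribed distance $2^{-\mathrm{poly}(n)}$ of all minimizers.
- **Geometry above 2.** On such instances the set of minimizers can be homeomorphic to any nonempty compact real algebraic set defined over $\mathbb Q$. At a unique minimizer, $L-\min L$ can vanish to order $2^{\Omega(n)}$ along a curve.

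Thus below the threshold both hypotheses of [DLS23] can be dropped. Above it, the regularizer cannot be dropped even if the warm start is kept, unless $\exists\mathbb R$ is tractable. The third item needs no complexity assumption.

Two ones per row is the least possible. With at most one, the model consists of the positive distributions that are constant on the classes of a partition, and fitting it is a convex quadratic problem.

The result has three limits. We do not treat $\rho=2$ exactly. Our preprocessing takes polynomial time, not input sparsity time. The $\exists\mathbb R$-hardness concerns the distance to a minimizer, which is the guarantee of [DLS23], and the exact optimal value. It does not concern additive approximation of that value.

**Roadmap.** Section 2 reviews earlier work and Section 3 outlines the proofs. Section 4 collects notation and tools. Section 5 computes the derivatives of $L$. Section 6 analyzes the algorithm, and Section 7 builds the hard instances. Section 8 states and proves the formal theorems.

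## 2 Related Work

### 2.1 Attention Theory

**Regression problems.** The analyses in [LSZ23, DLS23, GSY23] make the Hessian positive definite with a large ridge term and then apply a local Newton argument. The Hessian decomposition of [DLS23, Section 5.10] contains the term $\mathrm{diag}((2f-b)\circ f)$, which is the source of our constant $2$.

**Local convexity.** For unnormalized exponential regression, it is classical that the loss is convex where each prediction exceeds half of its target; see Demidenko [Dem06]. Our algorithm builds on this fact. With the softmax normalization, the region of convexity depends on an unknown multiplier, which we must also find.

### 2.2 Complexity of Training

**Single units.** A sigmoid unit can have exponentially many local minima [AHW95], and training it is NP-hard [Ším02]. Training one ReLU is NP-hard [GKMR21]. It is also in NP, since fixing the active samples leaves a convex quadratic program.

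**Networks.** Training networks with hidden layers is $\exists\mathbb R$-complete [AKM21, BHJ+23]. Other activations, the bit model and constant-size ReLU networks are studied in [HHK+24], [DM26] and [arX26]. We know of no earlier $\exists\mathbb R$-hardness result for a single softmax unit.

**Toric models.** For integer $A$, softmax regression is a nearest point problem on a toric model. Helmer and Sturmfels [HS18] computed algebraic degrees of such problems. Our hard instances are quasi-independence models for two-way tables [Goo68], for which maximum likelihood is a convex problem. The closest hardness result is by Gillis and Glineur [GG11]: rank-one approximation with missing entries is NP-hard.

**Borrowed techniques.** Universality theorems go back to Mnëv [Mnë88]. Simulating polynomial systems by additions and squarings of very small variables is a device from [AM19]. Repeated squaring is used in [EY10] to show that approaching a solution is hard, and it gives the standard examples of large Łojasiewicz exponents [Kol99].

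## 3 Technique Overview

**Scanning the multiplier.** We replace the normalization by a Lagrange multiplier $\gamma$. The Lagrangian is strongly convex in the logits on a box, and the box shrinks as $\gamma$ grows. Several values of $\gamma$ may produce a normalized solution, and we take the smallest. Its box still contains the global minimizer, so strong convexity forces the two points to be close. Newton steps then finish the job.

**Means from rank-one approximation.** If $A$ is the incidence matrix of a bipartite graph, each edge predicts the product of two positive vertex labels. On a complete bipartite block, the loss is therefore a rank-one approximation error. If the target is a multiple of a projection, the optimal labels on one side fill the positive part of a linear subspace. We use this to force one label to be the arithmetic mean of two others.

A single edge forces two labels to be reciprocal, which gives harmonic means as well. The harmonic mean of $1+t$ and $1-t$ is $1-t^2$, so we can add and square exactly. Repeating two of the three coordinates of the block many times brings its ratio down to $2+\eta$.

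**Handling the normalization.** The predictions must have a fixed total, and the target must be a probability vector. We add two small components for these purposes. The *reservoir* has a curve of optimal fits whose total varies, so it absorbs the normalization at no cost. The *ballast* has an optimal fit whose total exceeds that of its target. This surplus lets us shift all targets upward until they are positive.

## 4 Preliminary

Section 4.1 fixes notation. Section 4.2 states two published results, and Section 4.3 proves a stable form of the Eckart–Young theorem.

### 4.1 Notations

We write $\mathbf 1$ for an all-ones vector and $\circ$ for the entrywise product. The functions $\exp$ and $\ln$ act entrywise. A minimizer always means a global minimizer.

We assume that $[A,\mathbf 1]$ has full column rank. Deleting redundant columns achieves this without changing the range of $f$. Let $\Pi:=I-\mathbf 1\mathbf 1^\top/n$, $\|x\|_A:=\|\Pi Ax\|_2$ and $\sigma_A:=\sigma_{\min}(\Pi A)>0$.

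As in [DLS23], our algorithm is charged for arithmetic operations and evaluations of elementary functions. Our reductions run on a Turing machine.

A *quadratic system* $Q$ is a list of nonzero integer polynomials of degree at most two in $\xi\in\mathbb R^k$. Its *size* $S$ is $k$ plus the sum of the absolute values of all coefficients. The *cube* is $[-10,10]^k$.

### 4.2 Basic Facts on Polynomial Systems

**Fact 4.1 ([AAM22]).** The following problem, ETR-INV, is $\exists\mathbb R$-complete. Given equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_c$ and $\xi_i\xi_j=1$, decide whether they have a solution with all variables in $[1/2,2]$.

**Fact 4.2 (Special case of [JPT13, Theorem 1.1]).** Let $g$ be an integer polynomial of degree at most $4$ in $k\ge2$ variables, with coefficients bounded in absolute value by $H\ge\max\{10,6k\}$. If its minimum over the cube is positive, then that minimum is at least $(16H4^k)^{-k8^k}$.

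Apply this to the sum of the squares of the polynomials in $Q$. If $k\ge2$ and $Q$ has no zero in the cube, we obtain $\|Q(\xi)\|_\infty\ge2^{-2^{10S}}$ throughout the cube.

### 4.3 Basic Rank-One Approximation

**Fact 4.3.** Suppose that

- $T$ is symmetric, with largest eigenvalue $\lambda\ge1$ and corresponding eigenspace $\mathcal L$;
- every other eigenvalue has absolute value at most $\lambda/2$;
- $Y=s\,gh^\top$, where $s>0$ and $g,h$ are unit vectors.

Define the *excess* $\mathrm{exc}(Y):=\|Y-T\|_F^2-(\|T\|_F^2-\lambda^2)$. Then:

- **Part 1.** $\mathrm{exc}(Y)\ge0$. If $\mathrm{exc}(Y)\le\sigma^2$ with $0\le\sigma\le1/2$, then $|s-\lambda|\le\sigma$, $\|g-h\|_2\le3\sigma$ and $\mathrm{dist}(g,\mathcal L)\le3\sigma$.
- **Part 2.** $\mathrm{exc}(\lambda gg^\top)\le3\lambda^2\,\mathrm{dist}(g,\mathcal L)^2$.
- **Part 3.** If $\mathrm{exc}(Y)=0$, then $\langle Y-T,Y\rangle=0$.

*Proof.* Expanding gives $\mathrm{exc}(Y)=(s-\lambda)^2+2s(\lambda-g^\top Th)$. Split $g=g_1+g_2$ and $h=h_1+h_2$ along $\mathcal L$ and $\mathcal L^\perp$. Then
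$$
\begin{aligned}
2(\lambda-g^\top Th)&\ge\lambda\big(\|g_1-h_1\|_2^2+\|g_2\|_2^2+\|h_2\|_2^2-\|g_2\|_2\|h_2\|_2\big)\\
&\ge\tfrac14\max\{\|g-h\|_2^2,\ \|g_2\|_2^2\}.
\end{aligned}
$$
Under the hypothesis of Part 1 we get $|s-\lambda|\le\sigma$, hence $s\ge1/2$, and the other two bounds follow. Part 2 follows from $\lambda-g^\top Tg\le1.5\lambda\|g_2\|_2^2$. In Part 3 we have $Y=\lambda gg^\top$ with $g\in\mathcal L$, so $\langle Y,Y\rangle=\langle T,Y\rangle=\lambda^2$. ∎

## 5 Softmax Regression Loss

This section gives the gradient and Hessian of $L$. We derive them directly, because some signs differ from those printed in [DLS23, Section 5].

**Lemma 5.1.** Suppose that

- $f=f(x)$, $\gamma=\gamma(x)$ and $D:=f\circ(2f-b-\gamma\mathbf 1)$;
- $y\in\mathbb R^d$, $v:=\Pi Ay$ and $\tilde v:=v-\langle f,v\rangle\mathbf 1$.

Then $|\gamma|\le1$, and:

- **Part 1.** $\nabla L(x)=A^\top(f\circ(f-b-\gamma\mathbf 1))$ and $\langle f\circ(f-b-\gamma\mathbf 1),\mathbf 1\rangle=0$.
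- **Part 2.** $y^\top\nabla^2L(x)y=\sum_iD_i\tilde v_i^2\le12\|y\|_A^2$.
- **Part 3.** $|y^\top(\nabla^2L(x)-\nabla^2L(x'))y|\le100\,\|x-x'\|_A\|y\|_A^2$.

*Proof.* We have $\gamma=\|f\|_2^2-\langle b,f\rangle$, and both terms lie in $[0,1]$.

**Proof of Parts 1 and 2.** The derivatives of $f$ in direction $y$ are
$$\dot f=f\circ\tilde v,\qquad \ddot f=f\circ\tilde v\circ\tilde v-\langle f,\tilde v\circ\tilde v\rangle f.$$
Substituting into $\dot L=\langle f-b,\dot f\rangle$ and $\ddot L=\|\dot f\|_2^2+\langle f-b,\ddot f\rangle$ gives the formulas. The inequality uses $\|D\|_1\le3$ and $\|\tilde v\|_\infty\le2\|y\|_A$.

**Proof of Part 3.** Primes denote values at $x'$. Let $e:=\|f-f'\|_1$. Integrating the formula for $\dot f$ gives $e\le2\|x-x'\|_A$. Moreover,
$$|\gamma-\gamma'|\le3e,\qquad\|D-D'\|_1\le8e,\qquad|\tilde v_i^2-\tilde v_i'^2|\le4e\|y\|_A^2.$$
So the difference is at most $(8\cdot4+3\cdot4)\,e\,\|y\|_A^2$. ∎

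## 6 Ratio Below Two is Tractable

Section 6.1 defines a family of convex problems. Section 6.2 extracts a warm start from them, and Section 6.3 analyzes the Newton steps.

### 6.1 Definitions

**Definition 6.1 (Good minimizer).** For $\eta,\mu\in(0,1)$, a minimizer $x^*$ of $L$ is *$(\eta,\mu)$-good* if $\rho(x^*)\le2-\eta$ and $\min_if(x^*)_i\ge\mu$. We set
$$\alpha:=\eta\mu^2/4,\qquad\theta:=10^{-9}\alpha^4,\qquad\Delta:=\alpha\theta/4,$$
and write $z^*:=\ln f(x^*)$ and $\gamma^*:=\gamma(x^*)$.

Let $\mathcal S$ be the column span of $[A,\mathbf 1]$, and let $P$ be the orthogonal projection onto it. Note that $z^*\in\mathcal S$.

**Definition 6.2 (Convex surrogate).** For $\gamma\in[-1,1]$ and $i\in[n]$, consider the interval
$$I_{i,\gamma}:=\{s:\ \mu/2\le e^s\le2,\ \ 2e^s-b_i-\gamma\ge\eta\mu/2\},$$
which contains $\ln2$. On it, let $\varphi_{i,\gamma}(s):=0.5(e^s-b_i)^2-\gamma e^s$. Beyond each endpoint, continue $\varphi_{i,\gamma}$ by its second-order Taylor polynomial at that endpoint. Define
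$$F_\gamma(z):=\gamma+\sum_i\varphi_{i,\gamma}(z_i),\qquad\mathcal B_\gamma:=\prod_iI_{i,\gamma}.$$

On $I_{i,\gamma}$ we have $\varphi_{i,\gamma}''(s)=e^s(2e^s-b_i-\gamma)\in[\alpha,10]$. Hence $\alpha I\preceq\nabla^2F_\gamma\preceq10I$ on all of $\mathbb R^n$. For $z\in\mathcal B_\gamma$,
$$F_\gamma(z)=0.5\|\exp(z)-b\|_2^2-\gamma\,(\langle\exp(z),\mathbf 1\rangle-1).\tag{1}$$

We call a pair $(\gamma,z)$ *accepted* if $z\in\mathcal B_\gamma$ and $|\langle\exp(z),\mathbf 1\rangle-1|\le\theta$.

### 6.2 Finding a Warm Start

**Lemma 6.3.** Suppose that

- $x^*$ is an $(\eta,\mu)$-good minimizer;
- $-1\le\gamma\le\gamma^*$;
- $z\in\mathcal S$ and $\|P\nabla F_\gamma(z)\|_2\le\Delta$.

Then:

- **Part 1.** If $\gamma\ge\gamma^*-\Delta$, then $(\gamma,z)$ is accepted.
- **Part 2.** If $(\gamma,z)$ is accepted, then $\|z-z^*\|_2\le\alpha^{1.5}/5000$.

*Proof.* Write $f^*:=f(x^*)$, $p:=\exp(z)$ and $r:=\|z-z^*\|_2$. Since $\gamma\le\gamma^*$,
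$$2f^*_i-b_i-\gamma\ge\eta f_i^*\ge\eta\mu.\tag{2}$$
Thus $z^*\in\mathcal B_\gamma$, and (1) gives $F_\gamma(z^*)=L(x^*)$.

**Proof of Part 1.** By Part 1 of Lemma 5.1 and $\nabla L(x^*)=0$, the vector $f^*\circ(f^*-b-\gamma^*\mathbf 1)$ is orthogonal to $\mathcal S$. Therefore $P\nabla F_\gamma(z^*)=(\gamma^*-\gamma)Pf^*$, which has norm at most $\Delta$.

Strong convexity on $\mathcal S$ gives $r\le2\Delta/\alpha=\theta/2$. Hence $|p_i-f_i^*|\le\theta f_i^*$ for every $i$, and so $|\langle p,\mathbf 1\rangle-1|\le\theta$. Together with (2) and $\theta\le\eta\mu/4$, the same bound gives $z\in\mathcal B_\gamma$.

**Proof of Part 2.** Let $\hat p:=p/\langle p,\mathbf 1\rangle$. This vector is in the range of $f$, and $\|p-\hat p\|_1\le\theta$. Then
$$F_\gamma(z)\ge0.5\|\hat p-b\|_2^2-2\theta\ge L(x^*)-2\theta,$$
where the first step uses (1) and $\|\hat p-b\|_\infty\le1$, and the second uses the global optimality of $x^*$. Strong convexity now gives
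$$2\theta\ge F_\gamma(z^*)-F_\gamma(z)\ge\frac\alpha2r^2-\Delta r\ge\frac\alpha4r^2-\frac{\Delta^2}\alpha.$$
As $\Delta^2/\alpha\le\theta$, we get $r^2\le12\theta/\alpha\le\alpha^3/5000^2$. ∎

### 6.3 Approximate Newton Method

**Lemma 6.4.** Suppose that

- $x^*$ is an $(\eta,\mu)$-good minimizer and $\|x_0-x^*\|_A\le\alpha^{1.5}/5000$;
- $H:=\nabla^2L(x_0)$ and $x_{t+1}:=x_t-H^{-1}\nabla L(x_t)$.

Then $\|x_t-x^*\|_A\le10^{-t}$ for all $t\ge0$.

*Proof.* Let $H^*:=\nabla^2L(x^*)$. At $x^*$ we have $D_i\ge4\alpha$. Also $\|\tilde v\|_2\ge\|v\|_2$, because $v\perp\mathbf 1$. So $y^\top H^*y\ge4\alpha\|y\|_A^2$. By Part 3 of Lemma 5.1,
$$0.99H^*\preceq\nabla^2L(x)\preceq1.01H^*\quad\text{whenever }\|x-x^*\|_A\le\alpha/2500.\tag{3}$$
In particular, $3.96\alpha\|y\|_A^2\le\|y\|_H^2\le12\|y\|_A^2$, where $\|y\|_H^2:=y^\top Hy$. It follows that (3) applies throughout the ellipsoid $\|x-x^*\|_H\le\|x_0-x^*\|_H$.

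Let $x_t$ lie in this ellipsoid, and let $\bar H$ be the average Hessian on the segment from $x^*$ to $x_t$. Then
$$x_{t+1}-x^*=(I-H^{-1}\bar H)(x_t-x^*),\qquad0.9H\preceq\bar H\preceq1.1H.$$
So each step shrinks the $H$-norm of the error by a factor of at least $10$. Converting norms gives $\|x_t-x^*\|_A\le10^{-t}\alpha/2500$. ∎

## 7 Softmax Regression Encodes Quadratic Systems

Section 7.1 states the embedding lemma, and Sections 7.2–7.6 prove it in five steps. Constants in $O(\cdot)$ depend only on $\eta$.

### 7.1 Main Result

A *graph matrix* is the edge–vertex incidence matrix of a simple bipartite graph with some columns deleted.

**Lemma 7.1.** Fix $\eta\in(0,1)$, and let $Q$ be a quadratic system of size $S$ in $k$ variables. There are a graph matrix $A$ with $n=\Theta(S)$ rows, an integer $K=\Theta(n^3)$ and a point $x^\circ$ with $\|x^\circ\|_2=O(\log n)$, with the following property.

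For every rational $0<\delta\le K^{-3}$, there are a positive rational probability vector $b$ and a rational $\tau$ such that $L\ge\tau$. Writing $\mathrm{gap}(x):=\sqrt{L(x)-\tau}$, we have:

- **Part 1.** If $\|x-x^\circ\|_2\le1/K$, then $\rho(x)\le2+\eta$ and $\min_if(x)_i\ge1/(100n)$.
- **Part 2.** There is a continuous map $X$ from the cube to $\mathbb R^d$ with $X(\xi)_j=\ln(1+\delta\xi_j)$ for $j\in[k]$, and
$$\|X(\xi)-x^\circ\|_2\le K\delta,\qquad\mathrm{gap}(X(\xi))\le K\delta^2\|Q(\xi)\|_\infty.$$
- **Part 3.** Let $\mathrm{gap}(x)\le1/K$ and $\xi_j:=(e^{x_j}-1)/\delta$ for $j\in[k]$. Then $\delta^2\|Q(\xi)\|_\infty\le K\,\mathrm{gap}(x)$. If $\xi$ lies in the cube, then also $\|x-X(\xi)\|_2\le K\,\mathrm{gap}(x)$.

The data $A,K,b,\tau$, and $x^\circ$ to any requested number of bits, are computable in polynomial time.

We take $K=Cn^3$ for a sufficiently large integer constant $C$. The constants in $O(\cdot)$ below do not depend on $C$.

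### 7.2 Construction: Step 1. Additions and Squarings

We start with registers $t_0=\delta$ and $t_j=\delta\xi_j$ for $j\in[k]$. For each polynomial $q$ of $Q$, the quantity $\delta^2q(\xi)$ is an integer quadratic form in $t_0,\dots,t_k$. Since $2t_it_j=(t_i+t_j)^2-t_i^2-t_j^2$, the quantity $2\delta^2q(\xi)$ is a signed sum of squares of the forms $t_i^2$ and $(t_i+t_j)^2$. There are $O(S)$ squares in total.

Compute each square afresh and accumulate the sum one term at a time, starting with a positive term. Use a new register for each operation. Let $t(\xi)$ be the resulting vector of register values.

Each addition, subtraction or squaring is an equation of one of the types
$$t_i+t_j=t_c,\qquad\qquad t_i^2=t_c\quad(i\ne c).$$
We add the equation $t_0=\delta$. For each register $t_c$ that holds a final value $2\delta^2q(\xi)$, we also add the *output equation* $t_c+t_c=t_c$.

**Lemma 7.2.**

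- **Part 1.** For $\xi$ in the cube, $\|t(\xi)\|_\infty=O(\delta)$. The vector $t(\xi)$ violates only output equations, each by at most $2\delta^2\|Q(\xi)\|_\infty$.
- **Part 2.** Suppose that $\|t\|_\infty\le2$ and that $t$ violates each equation by at most $\sigma$. Put $\xi_j:=t_j/\delta$ for $j\in[k]$. Then $\|t-t(\xi)\|_\infty=O(S\sigma)$ and $\delta^2\|Q(\xi)\|_\infty=O(S\sigma)$.

*Proof.* Part 1 follows from the construction and $S\delta=O(1)$. In Part 2, each square is at most two operations away from bounded inputs, so its error is $O(\sigma)$. A partial sum collects $O(S)$ such errors. An output register has absolute value at most $\sigma$ in $t$, and it equals $2\delta^2q(\xi)$ in $t(\xi)$. ∎

### 7.3 Construction: Step 2. The Graph

A *block* is a complete bipartite graph with equal sides, whose edges carry the entries of a symmetric target matrix. We use four kinds. Each satisfies the hypotheses of Fact 4.3.

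- **Edge.** This is a single edge with target $1$ or $1+\delta$.
- **Mean.** Let $N:=\lceil1/\eta\rceil$ and $a:=(\mathbf 1_N,-\mathbf 1_N,0)$. The sides have size $2N+1$, and the target is $\mathbf 1\mathbf 1^\top+\frac{2N+1}{2N}aa^\top$. Its entries lie in $[-\frac1{2N},2+\frac1{2N}]$ and have average $1$. Its only nonzero eigenvalue is $\lambda=2N+1$, with eigenspace
$$\mathcal L=\{(y\mathbf 1_N,\ y'\mathbf 1_N,\ (y+y')/2):y,y'\in\mathbb R\}.$$
The block $\mathsf{Mean}(v_1,v_2;v_3)$ has the existing vertices $v_1,v_2,v_3$ at positions $1,N+1,2N+1$ of its first side. All its other vertices are new.
- **Reservoir.** Let $g_\beta:=(\frac{\cos\beta}3\mathbf 1_9,\ \sin\beta)\in\mathbb R^{10}$. The target is $18(g_0g_0^\top+g_{\pi/2}g_{\pi/2}^\top)$, and its entries sum to $180$. The positive fits of zero excess are $Y_\beta:=18g_\beta g_\beta^\top$ for $0<\beta<\pi/2$.
- **Ballast.** Let $\Lambda:=n+37$, where $n$ is the total number of edges in the graph. The target is $\Lambda\begin{pmatrix}15&10\\10&0\end{pmatrix}$, with eigenvalues $20\Lambda$ and $-5\Lambda$. The only fit of zero excess is $Y^\circ:=\Lambda\begin{pmatrix}16&8\\8&4\end{pmatrix}$.

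The *main component* has a left vertex $\mathsf o$, left vertices $j^+$ and $j^-$ for each register $t_j$, and a left vertex $\mathsf m_E$ for each addition equation $E$. Each of these vertices $v$ has a right partner $\bar v$. The blocks of this component are:

1. an edge $v\bar v$ with target $1$, for each such $v$;
2. an edge $0^+\bar{\mathsf o}$ with target $1+\delta$;
3. $\mathsf{Mean}(j^+,j^-;\mathsf o)$, for each register $t_j$;
4. $\mathsf{Mean}(c^+,j^-;\mathsf m_E)$ and $\mathsf{Mean}(i^+,\mathsf o;\mathsf m_E)$, for each equation $E$ of the form $t_i+t_j=t_c$;
5. $\mathsf{Mean}(\overline{i^+},\overline{i^-};\overline{c^-})$, for each equation $t_i^2=t_c$.

This component is connected, simple and bipartite, and its blocks share no edges. It has $n_1=\Theta(S)$ edges. The full graph consists of the main component, one reservoir and one ballast, so $n=n_1+104$. Let $T\in\mathbb Q^n$ list all the targets.

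The *mass* of a vector or matrix is the sum of its entries.

**Lemma 7.3.** For each $\psi\in[140,148]$, exactly one $\beta\in[0,\pi/2]$ gives $Y_\beta$ the mass $\psi$. This $\beta$ is a Lipschitz function of $\psi$ and stays in a compact subset of $(0,\pi/2)$. For $\psi=144$ it equals $\pi/4$.

*Proof.* The mass is $18(3\cos\beta+\sin\beta)^2=180\cos^2(\beta-\beta_0)$, where $\beta_0=\arctan(1/3)$. It is at least $162$ on $[0,2\beta_0]$. On $[2\beta_0,\pi/2]$ it falls from $162$ to $18$ with strictly negative derivative. ∎

### 7.4 Construction: Step 3. The Softmax Instance

The *roots* are $\mathsf o$, one left vertex of the reservoir and one left vertex of the ballast. Let $A$ be the incidence matrix with the columns of the roots and of $\bar{\mathsf o}$ deleted. Its first $k$ columns are those of $1^+,\dots,k^+$.

The matrix $[A,\mathbf 1]$ has full column rank. Indeed, extend $x$ by zero on the deleted columns. By connectivity, $Ax=c\mathbf 1$ forces $x=0$ on all left vertices and $x=c$ on all right vertices. The vertex $\bar{\mathsf o}$ then forces $c=0$.

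Set
$$m:=n_1+144+36\Lambda,\qquad\kappa:=\frac{m-\langle T,\mathbf 1\rangle}n,\qquad b:=\frac{T+\kappa\mathbf 1}m.$$
Since $\langle T,\mathbf 1\rangle=n_1+\delta+180+35\Lambda$, we have $\kappa=(n+1-\delta)/n\ge1$. All targets are at least $-1/2$, so $b$ is a positive probability vector. Also $n\le m\le51n$.

A *labeling* assigns a number $u(v)>0$ to every vertex. We require that $u=1$ at the roots and that the edge values $p_{vv'}:=u(v)u(v')$ have total mass $m$. Labelings correspond bijectively to points $x\in\mathbb R^d$ through
$$x_v=\ln u(v)\quad(v\text{ left}),\qquad x_v=\ln u(v)-\ln u(\bar{\mathsf o})\quad(v\text{ right}),$$
because the mass condition determines $u(\bar{\mathsf o})$. Under this correspondence, $f(x)=p/m$. On the reservoir and the ballast, the labels can be read off from the edge values, since each right vertex is adjacent to a root.

We have $p-T=m(f(x)-b)+\kappa\mathbf 1$ and $f(x)-b\perp\mathbf 1$. Hence $\|p-T\|_2^2=2m^2L(x)+n\kappa^2$. So there is an explicit rational $\tau$ such that
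$$2m^2\,(L(x)-\tau)=\sum_{\text{blocks}}\mathrm{exc}(p|_{\text{block}})\ \ge0.\tag{4}$$
Substituting into Definition 1.2 gives
$$\rho(x)=\max_e\frac{T_e+\langle p-T,p\rangle/m}{p_e}.\tag{5}$$

Let $x^\circ$ correspond to the labeling that equals $1$ on the main component and has edge matrices $Y_{\pi/4}$ and $Y^\circ$ on the other two. It has $O(1)$ nonzero coordinates. Each is the logarithm of an explicit rational and has size $O(\log n)$.

**Proof of Lemma 7.1, Part 1.** Let $p^\circ$ be the edge values at $x^\circ$. All of them are at least $1$. The ratio $|T_e|/p_e^\circ$ is at most $2+\eta/2$ on the main component and at most $5/4$ on the ballast. On the reservoir, the values $1,3,9$ have the targets $2,0,18$, so the ratio is at most $2$.

All blocks except the edge $0^+\bar{\mathsf o}$ have zero excess at $x^\circ$. Part 3 of Fact 4.3 therefore gives $\langle p^\circ-T,p^\circ\rangle=-\delta$.

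If $\|x-x^\circ\|_2\le1/K$, then $p_e=(1+O(1/K))p_e^\circ$ for every $e$, and so $\langle p-T,p\rangle=O(n^2/K)$. By (5), $\rho(x)\le2+\eta/2+O(n/K)\le2+\eta$. Finally, $f(x)_e=p_e/m\ge1/(100n)$. ∎

### 7.5 Construction: Step 4. From Solutions to Small Loss

**Proof of Lemma 7.1, Part 2.** Let $t=t(\xi)$. On the main component, set
$$u(\mathsf o)=1,\qquad u(j^\pm)=1\pm t_j,\qquad u(\mathsf m_E)=1+t_i/2,\qquad u(\bar v)=1/u(v),$$
where $E$ is the equation $t_i+t_j=t_c$. In $\mathsf{Mean}(v_1,v_2;v_3)$, label the first side by
$$w=(u(v_1)\mathbf 1_N,\ u(v_2)\mathbf 1_N,\ u(v_3))$$
and the second side by $\lambda w/\|w\|_2^2$. All these labels are $1+O(\delta)$, so the main component has mass $n_1+O(n\delta)$.

Give the ballast the matrix $Y^\circ$. Give the reservoir the matrix $Y_\beta$ that makes the total mass $m$. By Lemma 7.3, this $\beta$ exists and equals $\pi/4+O(n\delta)$. The resulting labeling defines $X(\xi)$. The map $X$ is continuous, and $\|X(\xi)-x^\circ\|_2=O(n\delta)$.

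Only mean blocks can have nonzero excess. By Part 2 of Fact 4.3, the excess of such a block is $O((u(v_1)+u(v_2)-2u(v_3))^2)$. For a squaring equation this vanishes, because
$$\frac1{1+t_i}+\frac1{1-t_i}=\frac2{1-t_i^2}.$$
For the first block of an addition equation it is $O((t_c-t_i-t_j)^2)$. For all other mean blocks it is zero. By Part 1 of Lemma 7.2, the total excess is $O(n\delta^4\|Q(\xi)\|_\infty^2)$. Equation (4) completes the proof. ∎

### 7.6 Construction: Step 5. From Small Loss to Solutions

**Proof of Lemma 7.1, Part 3.** Let $u$ be the labeling of $x$, and let $\sigma:=\sqrt2\,m\,\mathrm{gap}(x)$. By (4), every block has excess at most $\sigma^2$. Since $n^2\sigma=O(1/C)$, we may take $n^2\sigma$ to be smaller than any fixed constant.

*Mean blocks.* Let $w$ list the labels on the first side of $\mathsf{Mean}(v_1,v_2;v_3)$. Fact 4.3 gives $\mathrm{dist}(w,\mathcal L)\le3\sigma\|w\|_2$. Hence $w$ is within $O(\sigma\|w\|_2)$ of
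$$\big(u(v_1)\mathbf 1_N,\ u(v_2)\mathbf 1_N,\ (u(v_1)+u(v_2))/2\big).$$
As $\sigma$ is small, this implies $\|w\|_2=O(u(v_1)+u(v_2))$. Therefore
$$u(v_3)=(1+O(\sigma))\,\frac{u(v_1)+u(v_2)}2.\tag{6}$$
No prior bound on the labels was needed for this estimate.

*The equations.* Put $t_j:=u(j^+)-1$ for every register. We go through the five items of Section 7.3.

1. We have $u(\bar v)=(1+O(\sigma))/u(v)$.
2. Since $u(\bar{\mathsf o})=1+O(\sigma)$, we have $t_0=\delta+O(\sigma)$.
3. By (6), $u(j^+)+u(j^-)=2+O(\sigma)$. So $u(j^-)=1-t_j+O(\sigma)$, and positivity of the labels gives $|t_j|\le2$.
4. By (6), $u(c^+)+u(j^-)=(1+O(\sigma))(u(i^+)+1)$. So $t_i+t_j=t_c+O(\sigma)$.
5. By (6) and item 1,
$$u(c^-)=(1+O(\sigma))\frac{2u(i^+)u(i^-)}{u(i^+)+u(i^-)}=1-t_i^2+O(\sigma).$$
So $t_c=t_i^2+O(\sigma)$.

Part 2 of Lemma 7.2 now gives $\|t-t(\xi)\|_\infty=O(n\sigma)$ and $\delta^2\|Q(\xi)\|_\infty=O(n\sigma)$. This proves the first claim.

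*Comparison with $X(\xi)$.* Suppose $\xi$ is in the cube. By the estimates above, the labels of $j^\pm$, $\mathsf m_E$, all partners and all first sides are within $O(n\sigma)$ of their values at $X(\xi)$. In the notation of Fact 4.3, the second side of a mean block is $sh/\|w\|_2$. This is within $O(\sigma)$ of $\lambda w/\|w\|_2^2$. Thus all labels of the main component agree with those of $X(\xi)$ to within $O(n\sigma)$, and its mass agrees to within $O(n^2\sigma)$.

By Fact 4.3 and positivity, the ballast's edge values are those of $Y^\circ$ up to factors $1+O(\sigma)$. Its mass therefore agrees to within $O(n\sigma)$. Both labelings have total mass $m$, so the reservoir masses agree to within $O(n^2\sigma)$.

The projection of a positive vector onto $\mathrm{span}(g_0,g_{\pi/2})$ is positive. By Fact 4.3, the reservoir's edge matrix is thus within $O(\sigma)$ of $Y_{\beta'}$ for some $\beta'\in(0,\pi/2)$. Lemma 7.3 gives $\beta'=\beta+O(n^2\sigma)$, where $\beta$ is the angle used in $X(\xi)$.

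Taking logarithms, we conclude that $\|x-X(\xi)\|_2=O(n^2\sigma)\le K\,\mathrm{gap}(x)$. ∎

## 8 Main Result

**Algorithm 1.** ColdStartSoftmaxRegression$(A,b,\eta,\mu,\epsilon)$

1. Compute $\alpha,\theta,\Delta$ and $P$ as in Section 6.1.
2. For $\gamma=-1,\,-1+\Delta,\,-1+2\Delta,\dots$, while $\gamma\le1$:
   - Set $z\gets(\ln2)\mathbf 1$.
   - While $\|P\nabla F_\gamma(z)\|_2>\Delta$, set $z\gets z-0.1\,P\nabla F_\gamma(z)$.
   - If $(\gamma,z)$ is accepted, go to line 3.
3. Solve $z=Ax_0+c\mathbf 1$, and compute the inverse of $H=\nabla^2L(x_0)$.
4. Take $J=\max\{0,\lceil\log_{10}(1/(\sigma_A\epsilon))\rceil\}$ steps $x_{t+1}\gets x_t-H^{-1}\nabla L(x_t)$.
5. Return $x_J$.

**Theorem 8.1 (Below the threshold).** Suppose that $L$ has an $(\eta,\mu)$-good minimizer $x^*$. Then Algorithm 1 returns a point within distance $\epsilon$ of $x^*$. Lines 1–3 take $\mathrm{poly}(n/(\eta\mu))$ operations, and each of the $J$ steps takes $O(\mathrm{nnz}(A)+n+d^2)$.

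*Proof.* **Proof of Correctness.** Some grid point lies in $[\gamma^*-\Delta,\gamma^*]$. By Part 1 of Lemma 6.3, the scan stops at that point or earlier. So it stops at some $\gamma\le\gamma^*$, and Part 2 gives
$$\|x_0-x^*\|_A=\|\Pi(z-z^*)\|_2\le\alpha^{1.5}/5000.$$
Lemma 6.4 yields $\|x_J-x^*\|_2\le10^{-J}/\sigma_A\le\epsilon$.

**Proof of Running Time.** The grid has $O(\alpha^{-5})$ points. At each of them, the projected gradient initially has norm at most $6\sqrt n$. Each inner step multiplies this norm by at most $1-\alpha/10$, so $O(\alpha^{-1}\log(n/\alpha))$ inner steps suffice. The cost of a Newton step follows from Part 1 of Lemma 5.1. ∎

**Theorem 8.2 (Above the threshold).** Fix $\eta\in(0,1)$. From an ETR-INV instance one can compute a graph matrix $A$ in polynomial time. Given in addition a rational $r\in(0,1)$, one can compute in polynomial time a positive rational probability vector $b$ and rational $\tau,x_0,\epsilon$ such that:

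- $L$ has a minimizer.
- Every minimizer $x^*$ satisfies $\rho(x^*)\le2+\eta$, $\min_if(x^*)_i\ge1/(100n)$, $\|x^*\|_2=O(\log n)$ and $\|x_0-x^*\|_2\le\min\{r,O(n^3\epsilon)\}$.
- If the instance is solvable, then $\min L=\tau$ and every minimizer has $x_1^*\ge3.6\epsilon$.
- Otherwise, $\min L>\tau$ and every minimizer has $x_1^*\le0.8\epsilon$.

Hence finding a point within distance $\epsilon$ of a minimizer is $\exists\mathbb R$-hard under these promises. For rational $A,b,\tau$, deciding whether some $x$ has $L(x)\le\tau$ is $\exists\mathbb R$-complete.

Here $\|A\|\le\sqrt{2n}$, so we may take $R=O(\sqrt n)$. For any $l\ge2^{-\mathrm{poly}(n)}$, the warm start radius of [DLS23] is then at least $2^{-\mathrm{poly}(n)}$, and we can choose $r$ below it. Their iteration bound would be $O(\log n)$ on these instances. The only hypothesis of their theorem that fails is the lower bound on $w$.

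*Proof.* **The quadratic system.** Let $Q_0$ contain the polynomials of the ETR-INV equations. For each variable $\xi_i$, add a new variable $\xi_i'$ and the polynomial $2\xi_i^2-5\xi_i+2+2\xi_i'^2$, which encodes $\xi_i\in[1/2,2]$. Then $Q_0$ has a real zero exactly when the instance is solvable. Let $S_0$ be its size.

Introduce a flag $\phi$, listed as the first variable, and variables $\omega_0,\dots,\omega_h$. To form $Q$, multiply the constant term of each polynomial of $Q_0$ by $\phi$, and append
$$\phi^2-\phi,\qquad2\omega_0-1,\qquad\omega_{j+1}-\omega_j^2\ \ (0\le j<h),\qquad(1-\phi)\omega_h.$$
At a zero of $Q$ we have $\omega_h=\nu:=2^{-2^h}>0$, and hence $\phi=1$. So $Q$ has a zero exactly when $Q_0$ does.

Every point with $\|Q\|_\infty\le0.1$ lies in the cube. Indeed, $\phi$ is within $0.2$ of $\{0,1\}$, induction gives $|\omega_j|\le0.55$, and $2\xi_i^2-5\xi_i+2\xi_i'^2\le0.5$ gives $|\xi_i|,|\xi_i'|\le3$.

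Apply Lemma 7.1 to $Q$. Since $K=O((S_0+h)^3)$, we can choose $h=O(S_0)$ so that
$$5K^2\nu<2^{-2^{10S_0}}.\tag{7}$$
Set $\delta:=\min\{K^{-3},r/(3K)\}$ and $\epsilon:=\delta/4$. Let $x_0$ be a rational point within $K\delta$ of $x^\circ$.

**Proof of the promises.** Setting $\omega_j=2^{-2^j}$ and all other variables to zero gives $\|Q\|_\infty=\nu$. By Part 2 of Lemma 7.1, the closed set
$$\Omega:=\{x:\mathrm{gap}(x)\le K\delta^2\nu\}$$
is nonempty. By Part 3, the point $\xi$ decoded from any $x\in\Omega$ satisfies
$$\|Q(\xi)\|_\infty\le K^2\nu\le0.1.\tag{8}$$
So $\xi$ is in the cube, and $\|x-x^\circ\|_2\le K\delta+K^2\delta^2\nu\le2K\delta\le1/K$.

Thus $\Omega$ is compact, so minimizers exist and lie in $\Omega$. They are within $3K\delta$ of $x_0$, and Part 1 of Lemma 7.1 applies to them.

**Proof of the solvable case.** By Part 2 of Lemma 7.1, $\min L=\tau$. By Part 3, each minimizer decodes to a zero of $Q$, which has $\phi=1$. So $x_1^*=\ln(1+\delta)\ge0.9\delta=3.6\epsilon$.

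**Proof of the unsolvable case.** Now $Q$ has no zero, so $\min L>\tau$ by Part 3. By (8), the flag decoded from a minimizer is within $2K^2\nu$ of $0$ or of $1$. The constant terms of $Q_0$ have absolute value at most $2$. So a flag near $1$ would give a point of the cube with $\|Q_0\|_\infty\le5K^2\nu$. This contradicts (7) and Fact 4.2. Hence $\phi\le0.2$, and $x_1^*\le0.2\delta=0.8\epsilon$.

Given any $\tilde x$ within $\epsilon$ of a minimizer, comparing $\tilde x_1$ with $2\epsilon$ therefore decides the instance. Both hardness claims follow from Fact 4.1.

**Proof of membership.** Rescale the columns of $A$ to make it integral, and substitute $y_j=e^{x_j}>0$. Each entry of $\exp(Ax)$ becomes a Laurent monomial in $y$. Repeated squaring expresses it with polynomially many auxiliary variables and quadratic equations. So $L(x)\le\tau$ is an existential sentence of polynomial size. ∎

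**Theorem 8.3 (Geometry above the threshold).** Fix $\eta\in(0,1)$. Each of the following occurs for a graph matrix $A$ and a positive rational probability vector $b$, with $\rho\le2+\eta$ at every minimizer.

- **Part 1.** The set of minimizers is homeomorphic to any prescribed nonempty compact set $V$ that is the real zero set of rational polynomials.
- **Part 2.** For any $h\ge1$, there is an instance with $n=\Theta(h)$, entries of $O(\log n)$ bits, a unique minimizer $x^*$ and a radius $r_0=n^{-O(1)}$, with the following property. For every $0<r\le r_0$, some $x$ satisfies
$$\|x-x^*\|_2=r,\qquad L(x)-L(x^*)\le(r/r_0)^{2^{h+1}}.$$

*Proof.* Use Lemma 7.1 with $\delta=K^{-3}$. Suppose the zero set $Z$ of $Q$ is nonempty and lies in the cube. By Parts 2 and 3 of that lemma, the set of minimizers is exactly $X(Z)$. The map $X$ is continuous and injective on the compact set $Z$, so it is a homeomorphism onto $X(Z)$. Part 1 of the lemma bounds $\rho$.

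**Proof of Part 1.** Scale $V$ by a rational factor so that all coordinates lie in $[-1,1]$. Introduce a variable for each monomial of degree at least two, up to the largest degree that occurs, and define it as a product of two earlier variables. After clearing denominators, we obtain a quadratic system whose zero set lies in the cube and is homeomorphic to $V$.

**Proof of Part 2.** Let $Q$ consist of $\xi_{j+1}-\xi_j^2$ for $1\le j<h$, together with $\xi_h^2$. Its only zero is $0$, so $x^*=X(0)$. For $s\in[0,1]$, let $\xi(s)_j:=s^{2^{j-1}}$ and $x(s):=X(\xi(s))$. Then $\|Q(\xi(s))\|_\infty=s^{2^h}$, and so
$$L(x(s))-L(x^*)\le s^{2^{h+1}},\qquad\|x(s)-x^*\|_2\ge\ln(1+\delta s)\ge\delta s/2.$$
Put $r_0:=\delta/2$. By continuity, some $s$ gives distance exactly $r$, and this $s$ is at most $r/r_0$. ∎

Part 2 gives an unconditional lower bound for greedy algorithms. Consider any method whose steps satisfy
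$$L(x_{t+1})\le L(x_t)-a\|x_{t+1}-x_t\|_2^q$$
for some $a>0$ and a fixed $q\ge2$. Gradient descent with step size at most the inverse smoothness constant has $q=2$, and cubic-regularized Newton [NP06] has $q=3$.

Start the method at the point given by Part 2 for $r=r_0/2$, and suppose it halves its distance to $x^*$ in $J$ steps. The step lengths sum to at least $r/2$, so Hölder's inequality gives
$$a\,J^{1-q}(r/2)^q\le2^{-2^{h+1}}.$$
If $a\ge2^{-\mathrm{poly}(n)}$, then $J\ge2^{2^{\Omega(n)}}$.
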